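# A dichotomy for the positive semidefinite and Euclidean distance matrix completion problems with block patterns

Claude

*Autonomous unpublished manuscript*

**Abstract.** A graph $H$ defines a block pattern for partial symmetric matrices: the diagonal blocks and the blocks on the edges of $H$ are specified, and the block sizes are arbitrary. We classify all such patterns. Call $H$ *tame* if it is a clique-sum of complete graphs and generalized wheels of length 4, and *wild* otherwise. On tame graphs, the existence of a positive semidefinite or Euclidean distance matrix completion of rational data can be decided in polynomial time in the bit model. If a completion exists, then a rational one exists and can be found in polynomial time. For every fixed wild pattern, both decision problems are polynomial-time equivalent to general semidefinite feasibility. Moreover, some completable rational instances have no rational completion, and others have only rational completions of superpolynomial length. Thus, with no complexity assumption, rational completions can be computed in polynomial time exactly for the tame patterns. This settles Laurent's question on generalized circuits and wheels: length 4 is polynomial, and each length at least 5 is as hard as semidefinite feasibility.

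**Key words.** matrix completion, semidefinite feasibility, generalized circuit, matrix ball, rational solution, bit model

**AMS subject classifications.** 05C50, 15A83, 68Q17, 90C22

## 1. Introduction

### 1.1. Completion problems with block patterns

We use the notation of Laurent [12]. Let $G=(V,E)$ be a graph, and write psd for positive semidefinite.

- In problem **(P)**, rational entries are given on the edges of $G$ and on some diagonal positions. One asks whether they extend to a real psd matrix. Problem **(P$_s$)** is the case where the whole diagonal is given.
- In problem **(D)**, rational entries are given on the edges of $G$. One asks whether they extend to a *distance matrix*, that is, a matrix $(\|p_u-p_v\|^2)_{u,v\in V}$ with the $p_v$ in some Euclidean space.
- Problems **(P$^{\mathbf Q}$)**, **(P$_s^{\mathbf Q}$)** and **(D$^{\mathbf Q}$)** ask for a rational completion, written in binary, or for the answer that there is none.

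All running times refer to the bit model, and all reductions are many-one.

A *blow-up* of a graph $H$ is obtained by replacing each node by a nonempty clique, and joining two of these cliques completely when the nodes are adjacent. A partial matrix on a blow-up of $H$ is a partial block matrix with pattern $H$. Such data arise, for example, when one knows the joint covariances of certain pairs of random vectors.

The blow-ups of the circuit $C_n$ are the *generalized circuits* of length $n$. Adding a clique of nodes adjacent to all other nodes gives a *generalized wheel* of length $n$. We allow this central clique to be empty.

### 1.2. Semidefinite feasibility and earlier work

Both (P) and (D) are instances of the *semidefinite feasibility problem* **(F)**: given rational symmetric matrices $A_0,\dots,A_m$, decide whether
$$A(z):=A_0+z_1A_1+\dots+z_mA_m\succeq0$$
has a real solution. It is not known whether (F) belongs to NP. Its solutions may all be irrational, or all of exponential length [17]. It is polynomial for fixed $m$ [16].

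On chordal graphs, completability is decided by the cliques [2, 9]. Laurent [12] proved that the completion problems above are polynomial on graphs that become chordal after a fixed number of edges are added. She also proved that (P$_s$) is polynomial on generalized circuits and wheels of fixed length, provided that some block of the circuit has bounded size. She left open the complexity for unrestricted block sizes, singling out length 4. She also asked whether a completable rational partial matrix always has a rational completion.

The special role of length 4 first appeared in her classification of the graphs of sparsity order 2 [13]. In the direction of hardness, Bhardwaj, Chen and Narayanan [5] recently encoded (F) in questions about the optimal face of the max-cut relaxation. Our aim is to determine which fixed patterns have this expressive power.

### 1.3. The classification

A *clique-sum* glues two graphs along a common clique, possibly empty, without deleting edges. Call a graph **tame** if it can be built by clique-sums from complete graphs and generalized wheels of length 4, and **wild** otherwise. Blow-ups of tame graphs are tame.

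**THEOREM 1.1.** *On the class of tame graphs, problems (P), (P$^{\mathbf Q}$), (D) and (D$^{\mathbf Q}$) can be solved in polynomial time. Every completable rational instance on a tame graph has a rational completion.*

**THEOREM 1.2.** *Let $H$ be a fixed wild graph. The following statements hold for each of the problems (P$_s$) and (D), restricted to the blow-ups of $H$.*

1. *The problem is polynomial-time equivalent to (F).*
2. *For each $p$, there is an instance of size polynomial in $p$ that has rational completions, all of bitlength $2^{\Omega(p)}$.*
3. *Some rational instance has a real completion but no rational completion.*

Together, the two theorems give the following.

**COROLLARY 1.3.** *For a class $\mathcal G$ of graphs closed under blow-ups, the following are equivalent.*

1. *Every graph in $\mathcal G$ is tame.*
2. *Problem (P$_s^{\mathbf Q}$) can be solved in polynomial time on $\mathcal G$.*
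3. *Every completable rational instance of (P$_s$) on $\mathcal G$ has a rational completion.*

*The same equivalence holds for distance matrices. If these conditions hold, then (P) and (D) are polynomial on $\mathcal G$. Otherwise both are equivalent to (F).*

**COROLLARY 1.4.** *On generalized circuits, and on generalized wheels, of length $n$ with unrestricted block sizes, problems (P) and (D) are polynomial for $n=4$ and equivalent to (F) for each fixed $n\ge5$.*

For the decision problems, the two cases differ in complexity only if (F) is not polynomial. The equivalence of the three conditions in Corollary 1.3 is unconditional.

Section 3 proves Theorem 1.1 by reducing a generalized wheel of length 4 to a matrix polynomial in one variable. Section 4 proves Theorem 1.2. Every wild graph is shown to contain one of three small configurations, and one construction encodes (F) in all three. Section 5 contains further consequences and open questions. The words tame and wild are borrowed from representation theory, but no result of that theory is used.

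## 2. Preliminaries

### 2.1. Chordal graphs and clique-sums

Let $Y$ be symmetric with zero diagonal, and let $o$ be one of its indices. By Schoenberg's theorem [19], $Y$ is a distance matrix if and only if
$$\left(\tfrac12(y_{ou}+y_{ov}-y_{uv})\right)_{u,v\ne o}\succeq0. \tag{2.1}$$

**THEOREM 2.1** [2, 9, 12]. *A partial matrix with specified diagonal on a chordal graph has a psd (distance matrix) completion if and only if its restriction to every clique is a psd (distance) matrix. For rational data, a rational completion can then be found in polynomial time.*

A *clique cutset* is a clique, possibly empty, whose deletion leaves a disconnected graph. A chordal graph without a clique cutset is complete [7]. In polynomial time, any graph can be written as a clique-sum of at most $|V|$ induced subgraphs without clique cutsets [20]. We call these subgraphs its *pieces*.

An induced subgraph without a clique cutset lies within one summand of any clique-sum. An induced subgraph of a generalized wheel of length 4 is either such a wheel or chordal. Hence a graph is tame if and only if each of its pieces is complete or a generalized wheel of length 4. This can be tested in polynomial time, since these wheels are the graphs whose complement consists of two disjoint complete bipartite graphs and isolated nodes.

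### 2.2. Two facts from real algebraic geometry

**THEOREM 2.2.**

1. [3] *Quantifier elimination over the reals takes polynomial time when the total number of variables is fixed and the polynomials are written densely.*
2. [4] *Suppose that a system of at most $v$ weak inequalities of degree at most 2, in at most $v$ variables, has integer coefficients of bitlength at most $\tau$. If it is feasible, then it has a solution of norm at most $2^{\tau2^{O(v)}}$.*

A symmetric matrix $M$ is psd if and only if all coefficients of $\det(\lambda I+M)$ are nonnegative. If the entries of $M$ are polynomials in a fixed number of variables, these coefficients can be computed in polynomial time by interpolation. We may therefore use conditions $M\succeq0$ in part 1. In part 2, a linear matrix inequality $M\succeq0$ can be written as $M=TT^T$ with new variables $T$.

### 2.3. Matrix polynomials in one variable

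Call a symmetric matrix polynomial $F(s)$ *nonnegative* if $F(s)\succeq0$ for all real $s$. We use the following classical result.

**THEOREM 2.3** [6, 11]. *Every nonnegative $F\in\mathbf R[s]^{n\times n}$ is a finite sum of matrices $rr^T$ with $r\in\mathbf R[s]^n$.*

In such a sum, the $i$th coordinate of each $r$ has degree at most $\frac12\deg F_{ii}$. The rational version below can also be derived from Tignol's form of the Cassels–Pfister theorem [21]. We give a direct proof.

**LEMMA 2.4.** *Every nonnegative $F\in\mathbf Q[s]^{n\times n}$ is a finite sum of matrices $c\,rr^T$ with $c\in\mathbf Q_{>0}$ and $r\in\mathbf Q[s]^n$.*

*Proof.* We may change the basis of the module $\mathbf Q[s]^n$. We use induction on $n$, and then on $\deg\det F$.

If $\det F=0$, extend a primitive kernel vector to a basis. This creates a zero row and column and reduces $n$.

Suppose next that $\det F\neq0$ has an irreducible factor $p$ with a real root. Choose a kernel vector of $F$ modulo $p$ with one coordinate equal to 1, and take it as the first basis vector. Then $p$ divides the first row of $F$. Since $F_{11}\ge0$ on $\mathbf R$, also $p^2\mid F_{11}$. Hence $F=TF'T$ with $T=\operatorname{diag}(p,1,\dots,1)$, and induction applies to $F'$.

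In the remaining case, $F(s)\succ0$ for all real $s$. Choose a basis minimizing $\sum_i\deg F_{ii}$, and write $\deg F_{ii}=2d_i$. Then $\deg F_{ij}\le d_i+d_j$, and the coefficients of $s^{d_i+d_j}$ in the $F_{ij}$ form a rational psd matrix $F_\infty$.

This matrix is nonsingular. Otherwise, take a nonzero rational $c\in\ker F_\infty$ and an index $j$ in its support with $d_j$ largest. Replacing $e_j$ by $\sum_i c_is^{d_j-d_i}e_i$ would lower $\deg F_{jj}$.

It follows that, for some $\varepsilon>0$, the matrix polynomial
$$F-\varepsilon\operatorname{diag}(1+s^2+\dots+s^{2d_i})_{i\le n}$$
is nonnegative. List the vectors $s^ke_i$ with $0\le k\le d_i$ as $r_1,r_2,\dots$. By Theorem 2.3, $F=\sum_{i,j}C_{ij}r_ir_j^T$ for some real $C\succeq\varepsilon I$. This identity is a rational linear system in $C$, so it also has a rational positive definite solution. Diagonalizing that solution by a rational congruence finishes the proof. ∎

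## 3. The Matrix Completion Problem for Tame Graphs

### 3.1. A one-parameter criterion

**LEMMA 3.1.** *Let $m_1(x,y,w)$ and $m_2(x,y,w')$ be real quadratic forms in vector variables. There is a matrix $Z$ for which both forms $m_i+2x^TZy$ are psd if and only if*
$$F_s(x,y,w,w'):=m_1(x,sy,w)+m_2(sx,-y,w') \tag{3.1}$$
*is psd for every real $s$. For rational forms, $Z$ can then be chosen rational.*

*Proof.* If $Z$ exists, then $F_s$ is a sum of two psd forms, because the terms $\pm2s\,x^TZy$ cancel.

Conversely, apply Theorem 2.3, or Lemma 2.4 in the rational case. By the degree bound, $F_s$ is a psd quadratic form in the two lists of monomials
$$(x,\ sy,\ w)\qquad\text{and}\qquad(sx,\ -y,\ w').$$
Changing the signs of $s$, $y$ and $w'$ fixes $F_s$ and the first list, and negates the second list. Averaging over this symmetry gives
$$F_s=n_1(x,sy,w)+n_2(sx,-y,w')$$
with $n_1$ and $n_2$ psd.

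The only monomials that occur both as products within the first list and as products within the second are the $sx_iy_j$. Comparing coefficients with (3.1) therefore gives $n_1-m_1=n_2-m_2=2x^TZy$ for one matrix $Z$. ∎

The real form of this criterion is essentially known. It expresses the fact that generalized wheels of length 4 have sparsity order 2 [13], and it is equivalent to the two-term decomposition theorem for bilinear forms discussed in [8]. We need an effective version over $\mathbf Q$, including all singular cases.

### 3.2. Finding a rational solution in polynomial time

**LEMMA 3.2.** *For a nonnegative $F\in\mathbf Q[s]^{n\times n}$ of degree at most 2, a decomposition as in Lemma 2.4 can be found in polynomial time.*

*Proof.* Assume $F\ne0$. Consider the rational vector space
$$\mathcal L=\{r\in\mathbf Q[s]^n:\ cF-rr^T\text{ is nonnegative for some }c>0\}.$$
Its elements have degree at most 1. We first compute a basis of $\mathcal L$.

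Symmetric Gaussian elimination over $\mathbf Q(s)$ gives $F=T\operatorname{diag}(d_1,\dots,d_n)T^T$ with $T$ invertible. The entries involved are ratios of minors of $F$, so this takes polynomial time. Each $d_j$ is nonnegative wherever it is defined.

Put $t=T^{-1}r$. Then $r\in\mathcal L$ if and only if $t_j=0$ whenever $d_j=0$, and the rational function $t_j^2/d_j$ is bounded on $\mathbf R$ whenever $d_j\ne0$. After clearing the denominators of $T^{-1}$, write
$$t_j^2/d_j=g_j^2\,a_j/b_j.$$
Here the polynomial $g_j$ depends linearly on $r$, and $a_j,b_j$ are fixed coprime polynomials. This function is bounded exactly when both of the following hold:

- $2\deg g_j\le\deg b_j-\deg a_j$;
- $p^{\lceil e/2\rceil}$ divides $g_j$ for every irreducible factor $p$ of $b_j$ that has a real root, where $e$ is the multiplicity of $p$ in $b_j$.

These are rational linear conditions on $r$. They can be computed in polynomial time by factoring over $\mathbf Q$ [14] and counting real roots. We obtain a basis $r_1,\dots,r_k$ of $\mathcal L$.

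Now consider the convex set
$$\mathcal K=\Big\{C\succeq0:\ F=\sum_{i,j}C_{ij}r_ir_j^T\Big\}.$$
By the definition of $\mathcal L$, the matrix polynomial $F-\varepsilon\sum_ir_ir_i^T$ is nonnegative for some $\varepsilon>0$. Theorem 2.2(1), in the two variables $\varepsilon$ and $s$, finds such a rational $\varepsilon$ of polynomial bitlength. Apply Lemma 2.4 to this matrix polynomial. Every vector in the resulting decomposition belongs to $\mathcal L$. Hence $\mathcal K$ contains a matrix $C\succeq\varepsilon I$, and so it contains a ball of radius $\varepsilon$ in the affine space defined by its equations.

Every $C\in\mathcal K$ also satisfies
$$\sum_{i,j}C_{ij}\int_0^1r_i^Tr_j\,ds=\int_0^1\operatorname{tr}F\,ds.$$
The integrals on the left form a rational positive definite matrix of polynomial bitlength. This gives an outer radius for $\mathcal K$ of polynomial bitlength.

Gaussian elimination provides an exact separation oracle for $\mathcal K$. The ellipsoid method [10, Chapter 3], run in the affine space above, therefore finds a rational point of $\mathcal K$ in polynomial time. Diagonalizing it gives the decomposition. ∎

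*Proof of Theorem 1.1.* Assume first that the diagonal is specified, and decompose $G$ into pieces. In each wheel piece, let $U_0$ be the center and let $U_1,\dots,U_4$ be the blocks of the circuit in cyclic order. Add all edges between $U_1$ and $U_3$.

The resulting graph is a clique-sum of chordal graphs, so it is chordal. Each new edge lies in only one piece. By Theorem 2.1, it remains to check the complete pieces and to solve one problem for each wheel piece: choose the $U_1\times U_3$ block so that the matrices on
$$U_1\cup U_3\cup U_0\cup U_2\qquad\text{and}\qquad U_1\cup U_3\cup U_0\cup U_4$$
are both psd, or both distance matrices.

In the psd case, this is the problem of Lemma 3.1, with $x$ indexed by $U_1$ and $y$ by $U_3$. In the distance case, apply (2.1) with $o\in U_2$ to the first matrix and with $o\in U_4$ to the second. The unknown block enters both transformed matrices with coefficient $-\frac12$, so Lemma 3.1 applies again.

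Theorem 2.2(1) tests the nonnegativity of (3.1) in polynomial time. If all tests succeed, Lemma 3.2 and the proof of Lemma 3.1 produce rational blocks in polynomial time. Theorem 2.1 then supplies the remaining entries.

Finally, suppose that some diagonal entries are unspecified in the psd problem. Give them a common value $\nu$. The instance is completable if and only if some $\nu$ is admissible, and then every larger value is admissible. The admissible values are described by a formula in the two variables $\nu$ and $s$. By Theorem 2.2(1), we either find an admissible integer of polynomial bitlength or conclude that there is no completion. ∎

## 4. The Matrix Completion Problem for Wild Patterns

### 4.1. Three obstructions

A set of nodes is *connected* if it is nonempty and induces a connected subgraph. Two sets of nodes *touch* if they intersect or are joined by an edge. Otherwise they *miss* each other. The *touching graph* of a list of sets has one node for each set, with adjacency given by touching.

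Let $\Gamma_1,\Gamma_2,\Gamma_3$ be the complements of
$$K_2+K_3,\qquad K_2+P_4,\qquad K_2+2K_2,$$
where $+$ is disjoint union and $P_4$ is the path on four nodes. Thus $\Gamma_1=K_{2,3}$ and $\Gamma_3=K_{2,2,2}$.

**PROPOSITION 4.1.** *If $H$ is wild, then one of $\Gamma_1,\Gamma_2,\Gamma_3$ is the touching graph of a list of connected sets in $H$.*

*Proof.* Passing to a piece, assume that $H$ has no clique cutset and is neither complete nor a generalized wheel of length 4. Then $H$ is not chordal, so it has an induced circuit $v_1,\dots,v_n$ with $n\ge4$.

Suppose $n\ge5$. The sets $\{v_1\}$ and $\{v_3,\dots,v_{n-1}\}$ miss each other. Both touch each of
$$\{v_2,\dots,v_{n-2}\},\qquad\{v_n\},\qquad\{v_2\},\qquad\{v_{n-1},v_n\}.$$
Two of these four sets miss each other exactly when they are consecutive in the list. This gives $\Gamma_2$.

Now let $n=4$, and suppose that no $\Gamma_i$ occurs. Consider the connected sets that touch both $v_1$ and $v_3$, and join two of them if they miss each other. This graph has no induced $K_3$, $P_4$ or $2K_2$. It is therefore a complete bipartite graph together with isolated nodes. Since $\{v_2\}$ and $\{v_4\}$ are joined in it, we obtain:

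> $(*)$ Among the connected sets touching $v_1$ and $v_3$, none misses both $v_2$ and $v_4$. Two of them miss each other if and only if one misses $v_2$ and the other misses $v_4$.

The same holds with the two opposite pairs exchanged.

Let $U_0$ be the set of nodes touching all four $v_j$. For $1\le i\le4$, let $U_i$ be the set of nodes touching exactly $v_{i-1},v_i,v_{i+1}$, with indices modulo 4. Put $W=U_0\cup\dots\cup U_4$. By $(*)$:

- every node that touches two opposite nodes of the circuit lies in $W$;
- each $U_0\cup U_i$ is a clique;
- there are no edges between $U_i$ and $U_{i+2}$.

Take $u\in U_1$ and $u'\in U_2$. The connected set $\{u,v_4\}$ touches all four $v_j$, so by $(*)$ it touches $u'$. Since $u'$ misses $v_4$, it is adjacent to $u$. By symmetry, $W$ induces a generalized wheel of length 4.

Hence $H-W$ has a component $D$. Since $H$ has no clique cutset, $D$ has two nonadjacent neighbors in $W$, say $u_1\in U_1$ and $u_3\in U_3$. Take a shortest path $v_1,p_1,\dots,p_k,v_3$ within $D\cup\{v_1,u_1,u_3,v_3\}$. No node of this set touches both $v_1$ and $v_3$, so $k\ge2$.

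The sets $\{v_1,p_1\}$ and $\{p_2,\dots,p_k,v_3\}$ both touch $v_2$ and $v_4$. The first misses $v_3$ and the second misses $v_1$, yet they touch each other. This contradicts $(*)$. ∎

**LEMMA 4.2.** *Let the connected graph $\Gamma$ be the touching graph of connected sets in a fixed graph $H$. From an instance $a$ of (P$_s$) on a blow-up of $\Gamma$, one can construct in polynomial time instances $a'$ of (P$_s$) and $d'$ of (D) on a blow-up of $H$. One also obtains rational linear maps that carry the completions of each of the three instances to completions of the others.*

*Proof.* If a node $v$ lies in the block associated with the connected set $R$, put a copy of $v$ in block $h$ for every $h\in R$. Also put one dummy node in every block of $H$.

For equal or adjacent copies of $u$ and $v$, let the entry of $a'$ be $a_{uv}$. This entry is specified because the associated sets touch. Let all specified entries involving a dummy node be zero.

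A completion of $a$ gives one of $a'$ by copying entries. Conversely, in a Gram representation of a completion of $a'$, adjacent copies of $v$ have distance zero. By connectivity, all copies of $v$ coincide, and we recover a completion of $a$.

Finally, set $d'_{uv}=a'_{uu}+a'_{vv}-2a'_{uv}$ on the edges. The same formula carries completions of $a'$ to completions of $d'$. All nondummy nodes lie over one component of $H$, since $\Gamma$ is connected. In a realization of $d'$, the dummy nodes of this component coincide. Taking their position as the origin in (2.1) recovers a completion of $a$. ∎

The three obstructions can be treated together. Given five nonempty lists of vectors $U,U',W_0,W_1,W_2$, call a pair of their members *free* if it belongs to $U\times U'$ or to some $W_i\times W_j$ with $i\ne j$. Assign the lists to the nodes of the complement of $\Gamma_i$ as follows. Put $U$ and $U'$ on the ends of the first $K_2$, and put

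- $W_0,W_1,W_2$ on the nodes of $K_3$; or
- $W_0,W_1,W_2,W_0$, in this order, along $P_4$; or
- $W_0$ and $W_1\cup W_2$ on one edge of $2K_2$, and $W_1$ and $W_2$ on the other.

Replace each node by a clique with one node for each vector assigned to it. We obtain a blow-up of $\Gamma_i$ whose nodes are labelled by vectors, and whose nonedges correspond exactly to the free pairs. We call it the *labelled blow-up*.

### 4.2. A normal form for semidefinite feasibility

Our encoding will reproduce a linear matrix inequality only up to a quadratic error. We first put (F) in a form that tolerates this error.

The equivalence of (F) with strict feasibility is known [15, Proposition 1]. We include a proof of the homogeneous version that we need. It combines the solution bounds used in [16] with repeated squaring, as in [5, 17].

**LEMMA 4.3.** *From an instance of (F), one can construct in polynomial time a rational homogeneous pencil $B(x)=\sum_kx_kB_k$ such that the instance is feasible if and only if $B(x)\succ0$ is solvable.*

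*Proof.* By Theorem 2.2(2), there is a polynomially bounded $p$ such that a feasible instance has a solution with $\|z\|_\infty<R:=2^{2^p}$.

If the instance is infeasible, separate the compact set $\{A(z):\|z\|_\infty\le R\}$ from the psd cone. This gives $Y\succeq0$ with
$$\langle A_0,Y\rangle+R\sum_k|\langle A_k,Y\rangle|\le-1.$$
By Theorem 2.2(2) again, we may require $\operatorname{tr}Y\le R':=2^{2^{p'}}$, with $p'$ polynomially bounded.

It follows that the instance is feasible if and only if the system
$$u>0,\quad\theta>0,\quad|z_k|<u,\quad w>u/R,\quad w>R'\theta,\quad wA_0+\sum_kz_kA_k+\theta I\succ0$$
is solvable. Indeed, in the feasible case take $w=1$, $u$ just below $R$, and $\theta$ small. In the infeasible case, the inner product of the last matrix with $Y$ would be at most $-w+\theta R'<0$.

It remains to remove the large constants. For $c\in\{\frac12,2\}$, the conditions $u>0$ and $w>c^{2^p}u$ hold if and only if there are $v_0,\dots,v_p$ with
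$$v_0>cu,\qquad\begin{pmatrix}u&v_{j-1}\\v_{j-1}&v_j\end{pmatrix}\succ0\quad(1\le j\le p),\qquad w>v_p. \tag{4.1}$$
Use (4.1) twice, and take the direct sum of all constraints. ∎

For a symmetric matrix $E_k$, let $S_k$ be the set of indices of its nonzero rows. Let $D_k$ be the coordinate projection onto $S_k$.

**LEMMA 4.4.** *From a rational homogeneous pencil $B(x)$, one can construct in polynomial time a rational pencil $E(z)=E_0+\sum_{k=1}^rz_kE_k$, whose variables include $x$, with the following properties.*

1. *If $E(z)\succeq0$, then $B(x)\succ0$.*
2. *If $B(x)\succ0$ is solvable, then some rational $z\in[-1,1]^r$ satisfies*
$$E(z)\succeq\sum_{k=1}^rz_k^2D_k. \tag{4.2}$$

*Proof.* Add variables $t_0,\dots,t_q$. Let $E$ have the diagonal blocks
$$t_0-\tfrac1{16},\qquad\begin{pmatrix}1&t_{j-1}\\t_{j-1}&t_j\end{pmatrix}\quad(1\le j\le q),\qquad B(x)-t_qI.$$
If these blocks are psd, then $t_q>0$. This proves part 1.

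For part 2, it suffices to make each block dominate $\sigma I$, where $\sigma$ is the sum of the squares of the variables occurring in that block. Set $t_j=2^{-2-2^j}$, so that $t_0=\frac18$ and $t_j=4t_{j-1}^2$.

The first block satisfies $\frac1{16}\ge t_0^2$. In the $j$th block of order 2, we have $\sigma\le2t_{j-1}^2$. After subtracting $\sigma I$, its diagonal entries are at least $\frac12$ and $2t_{j-1}^2$, so it remains psd.

Let $\ell$ be the number of variables in $x$. Apply Theorem 2.2(2) to $B(x)\succeq I$, then rescale and approximate. This shows that there is a rational $x^0\in[-1,1]^\ell$ with $B(x^0)\succeq\delta I$, where $\delta=2^{-2^h}$ and $h$ is a known polynomial in the input size.

Put $\tau=\delta/(4\ell)$ and $x=\tau x^0$. For a polynomially bounded $q$, we have $t_q\le\tau\delta/4$. Then $B(x)-t_qI\succeq\frac34\tau\delta I$, while $\sigma\le\ell\tau^2+t_q^2\le\frac12\tau\delta$. ∎

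### 4.3. Encoding a pencil by free pairs

We work temporarily over $\mathbf C$, with data in $\mathbf Q(\omega)$, where $\omega=e^{2\pi i/3}$. Let $d$ be the order of the pencil $E$. The *partial trace* on $\mathbf C^\mu\otimes\mathbf C^d$ is the linear map defined by $\operatorname{tr}_1(M\otimes T)=(\operatorname{tr}M)T$. It preserves positive semidefiniteness.

Say that a list of pairs of vectors in $\mathbf C^\mu\otimes\mathbf C^d$ *encodes* $E$ if the following hold.

- **(a)** For every pair $(f,g)$, the matrix $\operatorname{tr}_1(fg^*)$ is a rational multiple, possibly zero, of one of $E_1,\dots,E_r$.
- **(b)** For each $k\ge1$, the matrix $I_\mu\otimes E_k$ belongs to $\mathcal N_k$. Here $\mathcal N_k$ is the complex span of the matrices $fg^*$ and $gf^*$, taken over the pairs with $f,g\in\mathbf C^\mu\otimes\mathbf C^{S_k}$.

The support condition in (b) is what will let us bound the quadratic error by (4.2).

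**LEMMA 4.5.** *In polynomial time, one can construct lists $U,U',W_0,W_1,W_2$ over $\mathbf Q(\omega)$ whose free pairs encode $E$ and whose vectors span the ambient space.*

*Proof.* We first find an encoding with no prescribed pattern, with $\mu=d$. Take the pairs
$$(e_i\otimes e_a,\ e_j\otimes e_b),\qquad\big((e_i+e_j)\otimes e_a,\ (e_i-e_j)\otimes e_b\big) \tag{4.3}$$
for all $a,b$ and all $i\ne j$. For each $k$, also take the pair
$$\Big(\sum_{a\in S_k}e_a\otimes e_a,\ \ \sum_{a\in S_k}e_a\otimes E_ke_a\Big). \tag{4.4}$$

The partial traces are $0$ for (4.3) and $E_k$ for (4.4), so (a) holds. The matrices $e_ie_j^T$ and $(e_i+e_j)(e_i-e_j)^T$ span all matrices of trace zero. Hence the pairs (4.3) with $a,b\in S_k$ generate all matrices on $\mathbf C^d\otimes\mathbf C^{S_k}$ with partial trace zero. Together with (4.4), they generate $I_d\otimes E_k$. This proves (b).

List these pairs as $(f_1,g_1),\dots,(f_n,g_n)$. In $\mathbf C^n\otimes\mathbf C^3$, put
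$$\alpha_i=e_i\otimes(1,1,1),\qquad\beta_i=e_i\otimes(1,\omega,\omega^2),\qquad\gamma_i=e_i\otimes(1,\omega^2,\omega).$$
These $3n$ vectors are orthogonal, and each has squared norm 3. Let $e$ range over the standard basis of $\mathbf C^d\otimes\mathbf C^d$, and index the standard basis of $\mathbf C^3$ by $c=0,1,2$. Define
$$\begin{aligned}
W_c&=\{e_i\otimes e_c\otimes e:\ i\le n\},\\
U&=\{(\beta_i+\gamma_{i+1})\otimes e:\ i<n\}\ \cup\ \{\alpha_i\otimes f_i:\ i\le n\},\\
U'&=\{(\beta_i-\gamma_{i+1})\otimes e:\ i<n\}\ \cup\ \{\alpha_i\otimes g_i:\ i\le n\}.
\end{aligned}$$
Now $\mu=3nd$, and the lists $W_c$ together form a basis.

In every free pair other than the pairs $(\alpha_i\otimes f_i,\alpha_i\otimes g_i)$, the two factors in $\mathbf C^n\otimes\mathbf C^3$ are orthogonal. The exceptional pairs have partial trace $3\operatorname{tr}_1(f_ig_i^*)$. Thus (a) holds.

For (b), fix $k$ and a matrix $T$ supported on $\mathbf C^d\otimes\mathbf C^{S_k}$. Put $J_i=e_ie_i^T\otimes I_3$, and calculate modulo the new space $\mathcal N_k$. The free pairs between different lists $W_c$ give
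$$\alpha_i\alpha_i^*\otimes T\ \equiv\ \beta_i\beta_i^*\otimes T\ \equiv\ \gamma_i\gamma_i^*\otimes T\ \equiv\ J_i\otimes T.$$
The free pairs in $U\times U'$, together with the identity
$$(\beta+\gamma)(\beta-\gamma)^*+(\beta-\gamma)(\beta+\gamma)^*=2(\beta\beta^*-\gamma\gamma^*),$$
give $\beta_i\beta_i^*\otimes T\equiv\gamma_{i+1}\gamma_{i+1}^*\otimes T$. Hence all the matrices $J_i\otimes T$ are congruent, and
$$I_{3n}\otimes T\equiv n\,\alpha_i\alpha_i^*\otimes T\qquad\text{for every }i.$$

Suppose that $f_i,g_i\in\mathbf C^d\otimes\mathbf C^{S_k}$, and take $T=f_ig_i^*$ or $T=g_if_i^*$. Then the right side belongs to $\mathcal N_k$, so the left side does too. By the first part of the proof, $I_d\otimes E_k$ is a linear combination of these matrices $T$. This proves (b). ∎

### 4.4. Constructing the partial matrix

Vectors attached to the nodes of a graph describe faces of the polar cone of the completion problem [1]. We now use this description to construct instances.

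**PROPOSITION 4.6.** *Let $\Gamma\in\{\Gamma_1,\Gamma_2,\Gamma_3\}$. From a rational homogeneous pencil $B(x)$, one can construct in polynomial time an instance $a$ of (P$_s$) on a blow-up of $\Gamma$, together with a rational affine map, such that:*

1. *the map sends every psd completion of $a$ to a solution of $B(x)\succ0$;*
2. *if $B(x)\succ0$ is solvable, then $a$ has a rational psd completion.*

*Proof.* Apply Lemmas 4.4 and 4.5. Let $G$ be the labelled blow-up of $\Gamma$, and let $f_v$ be the label of node $v$. The matrix $\Phi$ with rows $f_v^*$ has full column rank, and
$$\Phi^*Z\Phi=\sum_{u,v}Z_{uv}f_uf_v^*.$$

By (b), linear algebra over $\mathbf Q(\omega)$ finds matrices $Z_k$ with $\Phi^*Z_k\Phi=I_\mu\otimes E_k$, supported on those nonedges whose two labels lie in $\mathbf C^\mu\otimes\mathbf C^{S_k}$. Replacing $Z_k$ by its Hermitian part, we may assume that it is Hermitian. The support condition gives
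$$Z_k\Phi=Z_k\Phi\,(I_\mu\otimes D_k). \tag{4.5}$$
Choose a positive integer $c$ of polynomial bitlength with
$$c\ge\sum_k\|Z_k\|\qquad\text{and}\qquad c\ge\sum_k\|Z_k\Phi\|^2.$$
Put $\Psi=(\Phi^*\Phi)^{-1}\Phi^*$ and
$$X=\Psi^*(I_\mu\otimes E_0)\Psi+2c\,(I-\Phi\Psi).$$
Specify the entries of $X$ on the diagonal and on the edges of $G$.

Suppose that $X+Z\succeq0$, where $Z$ is Hermitian and supported on the nonedges. Then $I_\mu\otimes E_0+\Phi^*Z\Phi\succeq0$. Take the partial trace and divide by $\mu$. By (a), we obtain $E(z)\succeq0$, where each $z_k$ is a rational linear combination of the numbers $\operatorname{Re}Z_{uv}$. Lemma 4.4 gives a solution of $B(x)\succ0$.

Conversely, suppose that $B(x)\succ0$ is solvable. Take $z$ as in (4.2), and put $Z=\sum_kz_kZ_k$. Then $\|Z\|\le c$. By (4.5), the Cauchy–Schwarz inequality and (4.2), every vector $\xi$ satisfies
$$\|Z\Phi\xi\|^2\le c\sum_kz_k^2\,\|(I_\mu\otimes D_k)\xi\|^2\le c\,\xi^*(I_\mu\otimes E(z))\xi.$$
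Write an arbitrary vector as $\Phi\xi+\eta$ with $\Phi^*\eta=0$. The value of the form $X+Z$ on this vector is
$$\xi^*(I_\mu\otimes E(z))\xi+2\operatorname{Re}(\eta^*Z\Phi\xi)+2c\|\eta\|^2+\eta^*Z\eta.$$
This is at least
$$c^{-1}\|Z\Phi\xi\|^2-2\|\eta\|\,\|Z\Phi\xi\|+c\|\eta\|^2\ \ge\ 0.$$
So $X+Z$ is a Hermitian psd completion with entries in $\mathbf Q(\omega)$.

It remains to pass to real matrices. Double every node, using the basis $1,\omega$ of $\mathbf C$ over $\mathbf R$, and replace the Hermitian form by its real part. This gives a rational instance $a$ on a blow-up of $\Gamma$. A Hermitian psd completion over $\mathbf Q(\omega)$ gives a rational psd completion of $a$.

In the other direction, regard a real psd completion of $a$ as a real quadratic form on $\mathbf C^{V(G)}$. Average it over multiplication by $1,\omega,\omega^2$. The result is the real part of a Hermitian psd form, and its specified entries are unchanged. This averaging is rational and linear in the basis $1,\omega$. Composing it with the map found above proves part 1. ∎

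*Proof of Theorem 1.2, parts 1 and 2.* Both completion problems are instances of (F). The reverse reductions follow from Lemma 4.3, Propositions 4.1 and 4.6, and Lemma 4.2.

For part 2, apply the same construction directly to the system (4.1) with $c=2$. The resulting instance has size polynomial in $p$ and has a rational completion. A rational affine map of polynomial size sends each rational completion to rational numbers $u,w$ with $w>2^{2^p}u>0$. These two numbers have total bitlength at least $2^p$, so the completion has bitlength $2^{\Omega(p)}$. ∎

### 4.5. Instances without a rational completion

The obstruction comes from Galois conjugation, as in Scheiderer's examples for rational sums of squares [18].

*Proof of Theorem 1.2, part 3.* By Proposition 4.1 and Lemma 4.2, it suffices to treat (P$_s$) on the blow-ups of each $\Gamma_i$. Let $G$ be the labelled blow-up for the lists
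$$U=(x,0),\qquad U'=(y,y'),\qquad W_c=(w_c)\quad(c=0,1,2),$$
where the six named vectors are parameters in $\mathbf R^3$. Let $\Phi$ be the matrix whose rows are the labels. When $\Phi$ has full column rank, let $\Pi(\Phi)=I-\Phi(\Phi^T\Phi)^{-1}\Phi^T$. We consider two choices of the parameters.

*First choice.* Let $\Phi_1$ be given by
$$(w_0,w_1,w_2)=(e_1,e_2,e_3),\quad x=(1,1,1),\quad y=(1,-1,0),\quad y'=(0,1,-1).$$
We claim that, for parameters near this choice, every $X\succeq0$ with $X\Phi=0$ is the only psd completion of its entries on $G$.

Use $w_0,w_1,w_2$ as a basis. In these coordinates, $x$ is a positive vector, and so is a suitable vector $\nu$ orthogonal to $y$ and $y'$. The positive definite matrix $P=\operatorname{diag}(\nu_j/x_j)$ then satisfies $f^TPg=0$ for every free pair $(f,g)$. Thus $\Phi P\Phi^T$ vanishes on the nonedges.

If $X+Z$ is a psd completion, then $\langle X+Z,\Phi P\Phi^T\rangle=0$. Hence $(X+Z)\Phi=0$, and so $Z\Phi=0$. For every node outside the block $U'$, the labels of its nonneighbors are linearly independent. Every nonedge has an end outside $U'$, so $Z=0$. This proves the claim.

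*Second choice.* Let $\Phi^+$ be the matrix of labels in $\mathbf R^4$ given by
$$(w_0,w_1,w_2)=(e_1,e_2,e_1+e_2),\qquad U=U'=(e_3,e_4).$$
Its first three columns form an allowed parameter matrix $\Phi_2$ of rank 3.

The matrices $fg^T+gf^T$ of the free pairs span a space containing $I_4$. So there is a symmetric $Z_0$, supported on the nonedges, with $(\Phi^+)^TZ_0\Phi^+\succ0$. After scaling $Z_0$ down, we have $\Pi(\Phi^+)+Z_0\succ0$. For small $\delta>0$, the matrix
$$X_2=\Pi(\Phi^+)-\delta\big(\Pi(\Phi_2)-\Pi(\Phi^+)\big)$$
satisfies $X_2\Phi_2=0$ and $X_2+Z_0\succ0$, and it has a negative eigenvalue.

*Combining the choices.* Let $\sigma$ be the nontrivial automorphism of $\mathbf Q(\sqrt2)$. The pairs $(t,t^\sigma)$ are dense in $\mathbf R^2$. We can therefore choose a parameter matrix $\Phi$ and a symmetric matrix $S$ over $\mathbf Q(\sqrt2)$ such that $(\Phi,S)$ is close to $(\Phi_1,I)$ and $(\Phi^\sigma,S^\sigma)$ is close to $(\Phi_2,X_2)$.

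Put $X=\Pi(\Phi)S\,\Pi(\Phi)$. Then $X$ is the only psd completion of its entries on $G$. Its conjugate $X^\sigma$ is not psd, but $X^\sigma+Z_0\succ0$.

Let $b=(1,\sqrt2)^T$. The matrix
$$X\otimes bb^T+X^\sigma\otimes b^\sigma(b^\sigma)^T$$
is rational. Its entries define an instance on the graph obtained by doubling each node of $G$. Replacing $X^\sigma$ by $X^\sigma+Z_0$ gives a real psd completion.

Suppose that $Y$ is a rational psd completion. Choose $h\in\mathbf Q(\sqrt2)^2$ with $h^Tb=1$ and $h^Tb^\sigma=0$. Then $(I\otimes h)^TY(I\otimes h)$ is a psd completion of the entries of $X$ on $G$, so it equals $X$. Applying $\sigma$ gives
$$X^\sigma=(I\otimes h^\sigma)^TY(I\otimes h^\sigma)\succeq0,$$
a contradiction. ∎

## 5. Further Results and Open Questions

### 5.1. Intersections of matrix balls

For psd matrices $P,R$ and a rectangular matrix $C$, the set
$$\left\{Z:\begin{pmatrix}P&Z-C\\(Z-C)^T&R\end{pmatrix}\succeq0\right\}=\{C+P^{1/2}KR^{1/2}:\ \|K\|\le1\}$$
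is called a *matrix ball*. The dichotomy has a simple form in these terms.

**COROLLARY 5.1.** *Let matrix balls be given by rational triples $(P,R,C)$. For two balls, one can find a rational common point, or decide that they are disjoint, in polynomial time. Deciding whether three balls have a common point is polynomial-time equivalent to (F).*

*Proof.* The first statement follows from Theorem 2.2(1) and Lemmas 3.1 and 3.2.

For the second, the problem is clearly an instance of (F). Conversely, take an instance of (P$_s$) on a blow-up of the wild graph $K_{2,3}$, and check that its fully specified principal submatrices are psd. Let $Z$ be the unspecified block between the two nodes of degree 3. Specifying $Z$ makes the graph chordal, with three maximal cliques. In each of them, take the generalized Schur complement of the block belonging to the node of degree 2. The three clique conditions now say that $Z$ lies in three rational matrix balls. Apply Theorems 2.1 and 1.2. ∎

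### 5.2. Graphs that are close to tame

The criterion of Section 3 also extends the decision part of Laurent's theorem on fixed fill-in.

**THEOREM 5.2.** *For fixed $m$, problems (P) and (D) can be solved in polynomial time on the graphs that become tame after at most $m$ edges are added.*

*Proof.* Find the edges by enumeration. Treat their entries, and the common value $\nu$ of any unspecified diagonal entries, as unknowns. By the proof of Theorem 1.1, a completion exists if and only if these unknowns can be chosen so that one explicit matrix for each piece is psd for all $s$. This sentence has at most $m+2$ variables, so Theorem 2.2(1) applies. ∎

### 5.3. Open questions

The classification concerns classes closed under blow-ups. Suppose instead that only some blocks of a fixed pattern may grow. If these blocks induce a wild graph, then Theorem 1.2 still applies, since the other blocks need only contain dummy nodes. We do not have a classification when the growing blocks induce a tame graph.

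For (P$_s$) on circuits and wheels of a fixed length at least 5, this question is answered by Theorem 1.2 together with [12, Theorem 5.1]. The problem is polynomial if one block of the circuit has bounded size, and equivalent to (F) if all blocks of the circuit are unrestricted.

Our reduction needs large blocks. It therefore does not address the last question of [12], the bit complexity of completion on ordinary circuits of unbounded length.
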